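# Secure Consensus via Two-hop Communication: Optimal Path Counts and an Exact Graph Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the resilient consensus problem of Yuan and Ishii (2021). The network is synchronous, and up to $f$ nodes are malicious but must send the same message to all neighbors. The normal states must converge to a common value while staying within the range of the admissible initial values announced by all nodes. The scheme of Yuan and Ishii needs $2f+1$ two-hop paths between nodes at distance two. We present two schemes. The first uses only two-hop information, reaches consensus on every graph covered by their consensus theorem, and needs only $\lfloor 3f/2\rfloor+1$ such paths in strongly connected networks. No smaller count guarantees consensus for any deterministic algorithm. The second scheme uses the whole topology and unbounded messages. It yields a necessary and sufficient condition for deterministic consensus on arbitrary directed graphs, and another for detection by algorithms that relay their neighbors' values. As an example, the complete bipartite graph $K_{t,t}$ with $t>f$ admits consensus exactly when $t>5f/4$.

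## 1 Introduction

Consensus in the presence of adversaries is a basic problem in the security of networked systems. In broadcast networks, it is usually studied under the malicious, or local broadcast, model, where an adversary may send anything but all of its neighbors hear the same message. One line of work discards extreme values through mean subsequence reduced (MSR) algorithms (LeBlanc et al., 2013). Another lets the nodes check their neighbors by means of two-hop information.

The second line includes the fully distributed scheme of Yuan and Ishii (2021), which copes with colluding neighbors by majority voting. The vote requires $2f+1$ two-hop paths between any two nodes at distance two. The same requirement appears in their later work on average consensus (Yuan and Ishii, 2024). Its necessity, however, was shown only for detection by that particular method.

Tight conditions are known for a stricter problem, in which the outcome must be justified by the inputs of the normal nodes alone. On undirected graphs, binary consensus of this type is possible if and only if the connectivity is at least $\lfloor 3f/2\rfloor+1$ and the minimum degree is at least $2f$ (Khan, Naqvi and Vaidya, 2019). Khan, Tseng and Vaidya (2019) settled the directed case. Multi-hop MSR algorithms match the binary condition when the relay depth is unbounded (Yuan and Ishii, 2022). Vaidya and Tseng (2026) treat directed graphs with message authentication, which we do not assume. None of these results characterizes the problem of Yuan and Ishii (2021), whose safety interval also counts the initial values announced by malicious nodes.

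The objective of this paper is to find what that problem requires of the network. We propose two schemes.

Scheme A keeps the locality of the earlier scheme. Each node knows its two-hop neighborhood and sends messages whose size is proportional to its in-degree. On suitably rooted graphs, the number of two-hop paths into a root node drops from $2f+1$ to $\lfloor 3f/2\rfloor+1$ (Theorem 1). In connected undirected networks, every node is a root. Neither this count nor the count $2f+1$ at the remaining nodes can be lowered (Proposition 1). Scheme A does not identify the adversaries.

Scheme B gives up locality and efficiency, and reaches consensus on every directed graph on which some deterministic algorithm does. We characterize these graphs by a finite combinatorial condition, for an arbitrary family of adversary sets. For at most $f$ adversaries, we also characterize detection among algorithms that relay their neighbors' values (Theorem 2). Both schemes work on graphs that violate the conditions of Khan et al.; this gain relies on the weaker safety requirement.

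Several ingredients come from earlier work. Scheme A combines the MinMax principle for fault-free networks (Charron-Bost and Moran, 2021) with certified propagation (Koo, 2004; Pelc and Peleg, 2005). The new element is the voting rule that couples its two phases. The number $3f/2$ and the cut argument behind it are due to Khan, Naqvi and Vaidya (2019). Our impossibility proof uses the copying technique of Fischer, Lynch and Merritt (1986), and the detection criterion adapts the disjoint-path argument of Dolev (1982). Deciding by reasoning over indistinguishable executions is standard (e.g., Dwork and Moses, 1990). Chain conditions of a different kind characterize broadcast from partial broadcast channels (Considine et al., 2005; Raykov, 2015).

Section 2 sets up the problem. Sections 3 and 4 treat Schemes A and B. Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendices.

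## 2 Preliminaries and Problem Setting

### 2.1 Graph Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, and let $1\le f<n$. We write $\mathcal N_i$ for the set of in-neighbors of node $i$, and $\mathcal N_i^+=\mathcal N_i\cup\{i\}$. For $U\subset\mathcal V$, let
$$\overline U=\bigcup_{i\in U}\mathcal N_i^+,\qquad \partial U=\overline U\setminus U .$$

The length of a shortest path from $h$ to $i$ is $\operatorname{dist}(h,i)$, and $D$ is the largest finite distance. We call $(h,i)$ a *two-hop pair* if $\operatorname{dist}(h,i)=2$. Its *relays* are the nodes of
$$\mathcal R(h,i)=\{l\in\mathcal N_i:\ h\in\mathcal N_l\},$$
so there is one relay for each two-hop path.

A *root* is a node from which all nodes are reachable. The graph has *$(f+1)$-connected rooted spanning trees* if it has a root after the removal of any set of at most $f$ nodes. It is *$\kappa$-strongly connected* if it is strongly connected after the removal of any set of fewer than $\kappa$ nodes.

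### 2.2 Update Rule and Threat Model

At each time $k=0,1,\dots$, every node $i$ broadcasts an information set $\Phi_i[k]$. All out-neighbors receive the same set and know its sender.

An interval $I=[\overline x_{\min},\overline x_{\max}]$ with $\overline x_{\min}<\overline x_{\max}$ is known to all nodes. A normal node starts from $x_i[0]\in I$ and sends $\Phi_i[0]=x_i[0]$. An *algorithm* specifies its later information sets and states $x_i[k]$ as deterministic functions of $x_i[0]$ and the sets received before time $k$. These functions may depend on $i$ and $\mathcal G$.

The malicious nodes form an unknown set $\mathcal A\ne\mathcal V$. They know everything, may collude, and may broadcast anything or stay silent. In the *$f$-total model*, $|\mathcal A|\le f$. In the *$f$-local model*, each normal node has at most $f$ in-neighbors in $\mathcal A$.

A node $j$, normal or not, is *valid* if its broadcast at time $0$ is a number $x_j[0]\in I$. Let $\mathcal S$ be the smallest interval containing the initial values of the valid nodes.

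**Definition 1** (Yuan and Ishii, 2021). An algorithm achieves *resilient consensus* if the following hold for all initial values and all admissible sets and behaviors of the malicious nodes.

1. *Safety:* $x_i[k]\in\mathcal S$ for every normal node $i$ and every $k$.
2. *Consensus:* the states of the normal nodes converge to a common limit.

### 2.3 Detection via Two-hop Communication

A node *misbehaves* if it is not valid, or if it broadcasts something other than what a normal node would send given the same initial value and received sets. An algorithm is *relaying* if each node must, at some fixed time, report the initial values received from its in-neighbors.

**Definition 2.** An algorithm achieves *complete detection* if each normal node $i$ computes, from its own observations, sets $\mathcal A_i[k]\subset\mathcal A$ that eventually contain every misbehaving in-neighbor of $i$.

The main theorem of Yuan and Ishii (2021) concerns the $f$-total model. It states that their fully distributed scheme, which is relaying, detects all misbehaving nodes if and only if every two-hop pair has at least $2f+1$ relays. If in addition $\mathcal G$ has $(f+1)$-connected rooted spanning trees, the scheme achieves resilient consensus.

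## 3 Scheme A with Two-hop Information

Throughout this section, we use the $f$-total model. Each node knows $f$, $I$, the time, and the topology up to its two-hop in-neighbors. It need not know $n$, $D$, or whether it is a root.

### 3.1 Resilient Consensus Scheme A

**Scheme A.** Each node keeps lowering a value $y_i$ as far as it can certify that the value lies in $\mathcal S$. At times $2,4,8,\dots$, the nodes start a new pass. In each pass, they use two-hop information to estimate how far their neighbors were able to descend, spread the largest estimate, and adopt it as their state. The details are in Algorithm 1.

### 3.2 Algorithm Design

For a finite list, let $\min_{f+1}$ and $\max_{f+1}$ denote its $(f+1)$th smallest and $(f+1)$th largest entries. If the list has at most $f$ entries, they are $+\infty$ and $-\infty$, respectively.

Every node $j$ broadcasts a value $y_j[k]$ at each time, with $y_j[0]=x_j[0]$. Any expected entry of an information set that is missing or lies outside $I$ is read as $+\infty$. All out-neighbors of $j$ can then compute the same number
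$$z_j[k]=\min_{s\le k}y_j[s].$$
For every node $h$, normal or malicious, define
$$v_h[k]=\min\Big\{\min_{g\in\mathcal N_h^+}z_g[0],\ \ {\min}_{f+1}\big(z_g[k]\big)_{g\in\mathcal N_h}\Big\}.\tag{1}$$

**Algorithm 1** (normal node $i$).

*Step 1.* For each $k\ge0$, set $y_i[k+1]=v_i[k]$. For $k<4$, keep $x_i[k]=x_i[0]$.

For each $\tau\in\{2,4,8,\dots\}$, also execute the following steps.

*Step 2.* At time $\tau+1$, broadcast $z_g[0]$ and $z_g[\tau]$ for all $g\in\mathcal N_i$. We write $z_g^{(l)}[s]$ for the value reported by node $l$.

*Step 3.* At time $\tau+2$, for $s\in\{0,\tau\}$, put $e_g[s]=z_g[s]$ if $g\in\mathcal N_i^+$. If $(g,i)$ is a two-hop pair, put
$$e_g[s]={\max}_{f+1}\Big(\max\{z_g^{(l)}[s],\,z_l[\tau]\}\Big)_{l\in\mathcal R(g,i)}.\tag{2}$$
For each valid $h\in\mathcal N_i^+$, obtain $\hat v_h$ by evaluating (1) at $k=\tau$ with $e$ in place of $z$. Let $u_i[\tau+2]$ be the largest $\hat v_h$.

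*Step 4.* For $\tau+2\le k<2\tau$, broadcast $u_i[k]$ and set
$$u_i[k+1]=\max\Big\{u_i[k],\ {\max}_{f+1}\big(\max\{u_l[k],\,z_l[\tau]\}\big)_{l\in\mathcal N_i}\Big\}.\tag{3}$$

*Step 5.* Set $x_i[k]=u_i[2\tau]$ for $2\tau\le k<4\tau$.

Each information set holds at most $2|\mathcal N_i|+2$ numbers.

The saving over majority voting comes from the terms $z_l[\tau]$ in (2) and (3). Put
$$\theta=\lfloor f/2\rfloor+1,\qquad\text{so that}\qquad f+\theta=\lfloor 3f/2\rfloor+1,\quad f-\theta\le\theta-1 .$$
With $f+\theta$ relays, the adversary can stop the descent at a level $\lambda$ only if $\theta$ of its nodes keep announcing values of at least $\lambda$. Rules (2) and (3) count these nodes as voting for $\lambda$, whatever else they send. Fewer than $\theta$ malicious nodes remain, and they are too few to stop $\lambda$ from spreading.

### 3.3 Graph Structure for Scheme A

**Definition 3.** The graph $\mathcal G$ satisfies the *condition for Algorithm 1* if:

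1. it is strongly connected or has $(f+1)$-connected rooted spanning trees; and
2. every two-hop pair $(h,i)$ has at least $\lfloor 3f/2\rfloor+1$ relays if $i$ is a root, and at least $2f+1$ relays otherwise.

Let $\mathcal Q$ be the set of valid nodes from which every valid node is reachable. At most $f$ nodes are not valid, so item 1 makes $\mathcal Q$ nonempty. Put
$$\mu=\min_{h\in\mathcal Q}x_h[0],\qquad Y[k]=\max_{h\in\mathcal Q}v_h[k].$$
The next lemma describes the descent. It is proved in Appendix A.

**Lemma 1.** *Suppose that $\mathcal G$ satisfies the condition for Algorithm 1. Then $Y$ is nonincreasing with values in $[\mu,\max\mathcal S]$, and the following hold for all $k\ge0$.*

*(i) $v_h[k+D-1]\le Y[k]$ for every valid node $h$.*

*(ii) If $Y[k+D]>\mu$, then at least $\theta$ malicious nodes $j$ satisfy $z_j[k]\ge Y[k+D]$.*

*(iii) If every two-hop pair has at least $f+1$ normal relays, then $Y[k+D-1]=\mu$.*

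We can now state the main result of this section, whose proof is in Appendix B.

**Theorem 1.** *Consider the $f$-total model on a directed graph that satisfies the condition for Algorithm 1.*

*(a) Scheme A achieves resilient consensus. Moreover, for every power of two $\tau\ge D+1$ and every normal node $i$,*
$$Y[\tau+D]\le x_i[k]\le Y[\tau-D]\qquad(2\tau\le k<4\tau).\tag{4}$$

*(b) If every two-hop pair has at least $f+1$ normal relays, then $x_i[k]=\mu$ for all normal nodes $i$ and all $k\ge 8D$.*

Every graph in the consensus theorem of Yuan and Ishii (2021) satisfies Definition 3. On those graphs, part (b) always applies, so agreement is exact after $8D$ steps. On the other graphs of Definition 3, it applies whenever $|\mathcal A|\le f/2$. Outside the situation of (b), we claim no convergence rate.

## 4 Scheme B with Full Information

We now determine what any algorithm can achieve. Let $\mathfrak F$ be any nonempty family of proper subsets of $\mathcal V$, and suppose that $\mathcal A\in\mathfrak F$. This covers both the $f$-total and the $f$-local model. The nodes know $\mathcal G$ and $\mathfrak F$. Put
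$$p=\max_{F\in\mathfrak F}|F|,\qquad L=2^{p+2},\qquad c=n(L+2)^2 .$$

### 4.1 Resilient Consensus Scheme B

**Scheme B.** Each node forwards everything it has heard, recording silence by a special symbol:
$$\Phi_i[0]=x_i[0],\qquad \Phi_i[k+1]=\big(\Phi_i[k],\,(\Phi_j[k])_{j\in\mathcal N_i}\big).\tag{5}$$
It computes its detection set and its state by Algorithm 2.

This scheme serves to settle solvability. We make no claim about its cost.

### 4.2 Algorithm Design

A *scenario* $E$ consists of a fault set $F\in\mathfrak F$ and of broadcasts $\Phi_j[k]$ for all $j$ and $k$, such that the nodes outside $F$ start in $I$ and obey (5). Its safety interval is denoted by $\mathcal S(E)$.

Write $E\approx_kE'$ if some node that is normal in both scenarios has the same information set at time $k$ in both. A *$k$-walk of length $\ell$* is a sequence $E_0\approx_k\dots\approx_kE_\ell$. By (5), a $k$-walk is also an $s$-walk for every $s\le k$. Define
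$$\psi_k^\ell(E)=\sup\{\min\mathcal S(E'):\ \text{a $k$-walk of length at most $\ell$ joins $E$ to $E'$}\}.$$

**Algorithm 2** (normal node $i$, time $k$).

*Step 1.* Let $\mathcal C_i[k]$ be the set of scenarios in which $i$ is normal and holds its actual information set $\Phi_i[k]$.

*Step 2.* Let $\mathcal A_i[k]$ be the intersection of the fault sets of these scenarios.

*Step 3.* If $k<c$, keep $x_i[k]=x_i[0]$. Otherwise, set $x_i[k]=\sup_{E\in\mathcal C_i[k]}\psi_k^L(E)$.

### 4.3 Necessary and Sufficient Graph Structure

**Definition 4.** A *chain* of length $r\ge0$ is a sequence $F_0,U_1,F_1,\dots,U_r,F_r$, with $F_m\in\mathfrak F$ and nonempty $U_m\subset\mathcal V$, that satisfies the following.

- (C1) For each $m\ge 1$, $U_m\cap(F_{m-1}\cup F_m)=\emptyset$ and $\partial U_m\subset F_{m-1}\cup F_m$.
- (C2) Whenever $b\ge a+2$, $\ \overline U_{a+1}\cap\dots\cap\overline U_b\subset F_a\cup F_b$.

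An *anchor* of the chain is a node that lies in every $\overline U_m$ and outside at least one $F_m$.

Informally, (C1) says that the nodes in $U_m$ can be kept unsure whether $F_{m-1}$ or $F_m$ is malicious. Condition (C2) ensures that no node is asked to broadcast two different things at once. An anchor is a node whose initial value stays valid and unchanged along the chain.

The following two lemmas are proved in Appendices C and D. The first shows that the existence of anchors can be checked on finitely many chains.

**Lemma 2.** *If every chain of length at most $L$ has an anchor, then every chain has length less than $L$.*

**Lemma 3.** *Suppose that every chain has an anchor. Let $k\ge c$, and let $E$ and $E'$ be joined by a $k$-walk of length at most $L+1$. Then they are joined by a $(k-c)$-walk of length at most $L$, and $\mathcal S(E)\cap\mathcal S(E')\ne\emptyset$.*

The main result of this section is as follows.

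**Theorem 2.** *Let $\mathcal G$ be any directed graph.*

*(a) In the $f$-total model, some relaying algorithm achieves complete detection if and only if every two-hop pair $(h,i)$ is joined by $2f+1$ internally disjoint paths from $h$ to $i$, of any lengths.*

*(b) For any family $\mathfrak F$, some algorithm achieves resilient consensus if and only if every chain has an anchor.*

*In both parts, Scheme B succeeds whenever the condition holds.*

**Proof.** Both necessity proofs use the following construction. Fix an algorithm and a chain.

For each node $j$, split $\{0,\dots,r\}$ into intervals, called the *blocks* of $j$, by placing $m-1$ and $m$ together exactly when $j\in\overline U_m$. Call $m$ a *normal index* of $j$ if $j\notin F_m$. By (C2), a block contains at most two normal indices, and if there are two, they are consecutive.

Create one copy of $j$ for each of its blocks. If the block has no normal index, the copy is always silent. If it has a normal index $m$, the copy runs the algorithm of $j$. From each $g\in\mathcal N_j$, it hears the copy of $g$ whose block contains $m$. Its initial value is $\overline x_{\min}$ if its block contains $0$, and $\overline x_{\max}$ otherwise.

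This wiring is unambiguous. If $m-1$ and $m$ are normal indices in one block of $j$, then $j\in\overline U_m\setminus(F_{m-1}\cup F_m)=U_m$. Hence each $g\in\mathcal N_j$ lies in $\overline U_m$ and also has $m-1$ and $m$ in one block. The broadcasts of all copies are therefore defined by induction on time.

Let $E_m$ be the execution in which $F_m$ is malicious and every node broadcasts as does its copy whose block contains $m$. The nodes outside $F_m$ follow the algorithm in $E_m$. Each node of $U_m$ is normal in $E_{m-1}$ and $E_m$, and it has the same initial value and observations in both.

*(a) Necessity:* Suppose that the two-hop pair $(h,i)$ has at most $2f$ internally disjoint paths. By Menger's theorem, some $W\subset\mathcal V\setminus\{h,i\}$ with $|W|\le2f$ meets all paths from $h$ to $i$. It contains a relay $j$. Split $W$ into disjoint sets $F_0,F_1$ of size at most $f$ with $j\in F_1$. Let $U_1$ be the set of nodes that reach $i$ after the removal of $W$.

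Then $F_0,U_1,F_1$ is a chain with $j\in\overline U_1$ and $h\notin\overline U_1$. Node $h$ starts from $\overline x_{\min}$ in $E_0$ and from $\overline x_{\max}$ in $E_1$, while $j$ reports $\overline x_{\min}$ for it in both. Thus $j$ is normal in $E_0$ and misbehaves in $E_1$. Node $i$ cannot tell these executions apart, so complete detection fails.

*Sufficiency:* The actual scenario belongs to $\mathcal C_i[k]$, so $\mathcal A_i[k]\subset\mathcal A$. Suppose that $j\in\mathcal N_i$ first misbehaves at time $k$. Take any $E\in\mathcal C_i[k+n]$, with fault set $F$.

Up to time $k$, the nodes of $\mathcal N_i^+$ have their actual broadcasts in $E$. For $h\in\mathcal N_j\setminus\mathcal N_i^+$, one of the $2f+1$ paths from $h$ to $i$ has no internal node in $\mathcal A\cup F$. Along this path, (5) copies the broadcasts of $h$ up to time $k$ into the same positions of $\Phi_i[k+n]$ in both scenarios. These broadcasts therefore agree as well. Hence $j$ also misbehaves in $E$, so $j\in F$. This proves $j\in\mathcal A_i[k+n]$. Since $\mathcal C_i[\cdot]$ shrinks with time, $j$ stays in the detection set.

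*(b) Necessity:* Apply the construction to a chain without an anchor. In $E_0$, all valid initial values equal $\overline x_{\min}$. A node with $0$ and $r$ in one block lies in every $\overline U_m$. As it is not an anchor, it lies in every $F_m$ and is silent. Hence in $E_r$, all valid initial values equal $\overline x_{\max}$.

If the algorithm achieved resilient consensus, the limits in $E_0$ and $E_r$ would be $\overline x_{\min}$ and $\overline x_{\max}$. But the nodes of $U_m$ force $E_{m-1}$ and $E_m$ to have the same limit for each $m$. This is a contradiction.

*Sufficiency:* Let $E^*$ be the actual scenario, let $i$ be normal, and let $k\ge c$. We have $E^*\in\mathcal C_i[k]$, and $E\approx_kE^*$ for all $E\in\mathcal C_i[k]$. Together with Lemma 3, this gives
$$\min\mathcal S\le\psi_k^L(E^*)\le x_i[k]\le\psi_k^{L+1}(E^*)\le\min\{\psi_{k-c}^L(E^*),\ \max\mathcal S\}.$$
Safety follows. The sequence $\psi_k^L(E^*)$ is nonincreasing in $k$, bounded below, and independent of $i$. All normal states converge to its limit. ∎

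### 4.4 Discussion

We first use Theorem 2 to show that the path counts of Theorem 1 are optimal, and that its improvement does not extend to the $f$-local model.

**Proposition 1.** *For every $f\ge1$, each of the following classes contains a graph on which no algorithm achieves resilient consensus.*

*(a) In the $f$-total model: connected undirected graphs in which every two-hop pair has $\lfloor3f/2\rfloor$ relays.*

*(b) In the $f$-total model: graphs with $(f+1)$-connected rooted spanning trees in which every two-hop pair has $2f$ relays and ends at a node that is not a root.*

*(c) In the $f$-local model: connected undirected graphs in which every two-hop pair has $2f$ relays.*

**Proof.** Take disjoint cliques $V_1,\dots,V_q$ of size $t$, and join every node of $V_m$ to every node of $V_{m+1}$. Each two-hop pair then has $t$ relays. In each case, we give a chain of length two with $U_1=V_1$ and $U_2=V_q$. The sets $\overline U_1$ and $\overline U_2$ are disjoint, so (C2) holds and there is no anchor.

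(a) Use undirected edges, $q=4$ and $t=\lfloor3f/2\rfloor$. Choose $F_0\subset V_2$ and $F_2\subset V_3$ of size $f$. Let $F_1$ be the rest of $V_2\cup V_3$, which has $2\lfloor f/2\rfloor\le f$ nodes.

(b) Direct the edges from $V_m$ to $V_{m+1}$, with $q=3$ and $t=2f$. Every clique keeps a node after $f$ removals, so a root remains. Let $F_0=\emptyset$, and let $F_1,F_2$ be the two halves of $V_2$.

(c) Use undirected edges, $q=6$ and $t=2f$. Let $F_0$ be half of $V_2$ and $F_2$ half of $V_5$. Let $F_1$ be the rest of $V_2\cup V_5$. It is $f$-local because no node has neighbors in both $V_2$ and $V_5$. ∎

In the $f$-total model, the following inequality often makes the anchor condition easy to verify. It is proved in Appendix E.

**Lemma 4.** *In the $f$-total model, every chain satisfies*
$$\sum_{m:\ \overline U_m\ne\mathcal V}\big(|\partial U_m|-f\big)\le f .$$

**Corollary 1.** *In the $f$-total model, Scheme B achieves resilient consensus in each of the following cases.*

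*(a) $\mathcal G$ is $(\lfloor3f/2\rfloor+1)$-strongly connected.*

*(b) $\mathcal G$ satisfies the path condition of Theorem 2(a) and has $(f+1)$-connected rooted spanning trees. In this case, detection is complete as well.*

**Proof.** We find an anchor of an arbitrary chain.

(a) Each term in Lemma 4 is at least $\theta>f/2$, so at most one index $m$ has $\overline U_m\neq\mathcal V$. Any node of that $U_m$ is an anchor. If there is no such index, any node outside $F_0$ is an anchor.

(b) Each $\overline U_m$ is closed under taking in-neighbors. Otherwise, there would be a two-hop pair $(h,i)$ with $h\notin\overline U_m$ and $i\in U_m$, separated by the at most $2f$ nodes of $\partial U_m$. Now remove $\bigcap_mF_m$ and take a root of the remaining graph. It reaches every $U_m$, so it lies in every $\overline U_m$ and is an anchor. ∎

Case (a) needs no separate degree condition. Case (b) recovers both conclusions of Yuan and Ishii (2021) with paths of any length in place of two-hop paths, at the price of a detection delay of up to $n$ steps.

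## 5 Numerical Examples

### 5.1 Resilient Consensus under Scheme A

Let $f=3$ and $I=[0,10]$, and take $K_{5,5}$ with sides $\{1,\dots,5\}$ and $\{6,\dots,10\}$. Theorem 1 applies, although the graph has neither $2f+1$ relays nor minimum degree $2f$. Let
$$x[0]=[\,0\ \ 4\ \ 5\ \ 6\ \ 7\ \ 3\ \ 3\ \ 9\ \ 9\ \ 9\,]^T .$$
Nodes 6 and 7 are malicious and announce $y=3$ forever.

From time 1, nodes 1, 8, 9 and 10 have $y=0$. Nodes 2 to 5 stay at $y=3$, since the three neighbors announcing $0$ could all be malicious. In Step 3, all normal nodes except node 1 obtain $u=3$. In Step 4, node 1 receives only three normal votes for this value. Rule (3) supplies two more, because $z_6[\tau]=z_7[\tau]=3$. All normal states equal $3$ from time 8 on.

### 5.2 The Exact Threshold for Complete Bipartite Networks

**Proposition 2.** *Let $t>f$. In the $f$-total model, resilient consensus is achievable on $K_{t,t}$ if and only if $t>5f/4$.*

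The proof is in Appendix F. It also shows that chains of length at most three do not suffice in Theorem 2(b). Table 1 compares the requirements.

**Table 1.** Requirements on $K_{t,t}$, for $t>f$.

| Result | Condition | Least $t$ for $f=8$ |
|---|---|---|
| Yuan and Ishii (2021) | $t\ge2f+1$ | 17 |
| Khan, Naqvi and Vaidya (2019), stricter safety | $t\ge2f$ | 16 |
| Scheme A (Theorem 1) | $t\ge\lfloor3f/2\rfloor+1$ | 13 |
| Scheme B (necessary and sufficient) | $t\ge\lfloor5f/4\rfloor+1$ | 11 |

By Theorem 2(a), complete detection by a relaying algorithm requires $t\ge2f+1$ on these graphs. For $5f/4<t\le2f$, the nodes can therefore agree even though they cannot always identify the attackers.

## 6 Conclusions

We have studied deterministic resilient consensus in synchronous broadcast networks, under the safety condition of Yuan and Ishii (2021). In strongly connected networks with at most $f$ malicious nodes, a local scheme needs only $\lfloor3f/2\rfloor+1$ two-hop paths, and this count is optimal. With known topology and unrestricted messages, consensus is possible exactly when every chain has an anchor.

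We leave open whether an efficient scheme attains the anchor condition, and how hard that condition is to check.

## Appendix A. Proof of Lemma 1

We use two observations here and in Appendix B.

- (O1) In a list indexed by distinct nodes, any $f+1$ entries include one from a normal node. Hence a lower bound on the normal entries bounds $\min_{f+1}$ from below, and an upper bound on them bounds $\max_{f+1}$ from above.
- (O2) Suppose that $\operatorname{dist}(w,i)=d+1\ge2$. Let $g$ be two steps before $i$ on a shortest path from $w$. Then $(g,i)$ is a two-hop pair, and all its relays are within distance $d$ of $w$.

The sequences $z_j$ and $v_h$ are nonincreasing, and $v_h[k]\le x_h[0]\le\max\mathcal S$ for valid $h$. By induction on $k$ and (O1), we have $v_h[k]\ge\min\mathcal S$ for all $h$. In particular, the values $y_l$ of a normal node are nonincreasing and lie in $\mathcal S$, so
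$$z_l[k+1]=v_l[k]\qquad\text{for normal }l.\tag{6}$$
Every valid in-neighbor of a node in $\mathcal Q$ belongs to $\mathcal Q$. The same induction therefore gives $v_h[k]\ge\mu$ for $h\in\mathcal Q$. This proves the first assertion.

Fix $w\in\mathcal Q$ with $x_w[0]=\mu$. All valid nodes are within distance $D$ of $w$. By (1), $v_h[k]\le\mu$ whenever $\operatorname{dist}(w,h)\le1$. This is the case $d=1$ of each induction below. By monotonicity, the step from $d$ to $d+1$ need only treat nodes at distance exactly $d+1$.

(i) We show that $v_h[k+d-1]\le Y[k]$ for all valid $h$ within distance $d$ of $w$. This is clear for $h\in\mathcal Q$. A valid node $h\notin\mathcal Q$ is not a root. If it is at distance $d+1$, then by (O2) it has $2f+1$ in-neighbors within distance $d$ of $w$. At least $f+1$ of them are normal, and by (6) these satisfy $z_l[k+d]\le Y[k]$. Hence $v_h[k+d]\le Y[k]$.

(ii) Let $\lambda=Y[k+D]>\mu$. Suppose that at most $\theta-1$ malicious nodes have $z_j[k]\ge\lambda$. We show that $v_h[k+d-1]<\lambda$ for all $h$ within distance $d$ of $w$.

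By (O2), a node $h$ at distance $d+1$ has $f+\theta$ in-neighbors within distance $d$ of $w$. The normal ones satisfy $z_l[k+d]<\lambda$ by (6), and so do all but at most $\theta-1$ of the malicious ones. Thus $f+1$ entries are below $\lambda$, and $v_h[k+d]<\lambda$. Taking $d=D$ gives $Y[k+D-1]<Y[k+D]$, which contradicts monotonicity.

(iii) The same induction, using only the $f+1$ normal relays, gives $v_h[d-1]\le\mu$ for all $h$ within distance $d$ of $w$. Hence $Y[D-1]=\mu$. ∎

## Appendix B. Proof of Theorem 1

The right side of (1) is built from minima and order statistics. It is therefore nondecreasing in each argument. It also commutes with applying $\max\{\cdot,M\}$, or $\min\{\cdot,M\}$, to all arguments, for any constant $M$.

*(a) Safety and the upper bound.* Fix $\tau$, and let $M$ be the largest $v_h[\tau-1]$ over the valid nodes $h$. Then $M\le\max\mathcal S$, and (6) gives $z_l[\tau]\le M$ for normal $l$.

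By (O1), the estimates of a normal node $i$ satisfy $e_g[s]\le\max\{z_g[s],M\}$. Hence $\hat v_h\le\max\{v_h[\tau],M\}=M$ for each valid $h\in\mathcal N_i^+$. Also, $\hat v_i=v_i[\tau]$. Applying (O1) to (3) inductively, we obtain
$$\min\mathcal S\le v_i[\tau]\le u_i[k]\le M\qquad(\tau+2\le k\le2\tau).\tag{7}$$
This proves safety. If $\tau\ge D$, Lemma 1(i) gives $M\le Y[\tau-D]$.

*The lower bound.* Let $\tau\ge D+1$ and $\lambda=Y[\tau+D]$. Choose $h\in\mathcal Q$ with $v_h[\tau+D]=\lambda$, so that $v_h[\tau]\ge\lambda$. We prove, for $d=1,\dots,D$, that
$$u_i[\tau+1+d]\ge\lambda\quad\text{for all normal $i$ with }\operatorname{dist}(h,i)\le d.\tag{8}$$

If $i$ is a root and $\lambda=\mu$, then $i\in\mathcal Q$, so $v_i[\tau]\ge\lambda$ and (8) follows from (7).

For the remaining cases, call a node $l$ *helpful* if it is normal or $z_l[\tau]\ge\lambda$. We claim that every two-hop pair $(g,i)$ has at least $f+1$ helpful relays. If $i$ is not a root, the pair has $f+1$ normal relays. If $\lambda>\mu$, Lemma 1(ii) shows that at most $f-\theta\le\theta-1$ nodes in the network are not helpful, while the pair has at least $f+\theta$ relays. This proves the claim.

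A helpful relay contributes at least $\min\{z_g[s],\lambda\}$ to (2). Hence $e_g[s]\ge\min\{z_g[s],\lambda\}$. If $h\in\mathcal N_i^+$, it follows that $\hat v_h\ge\min\{v_h[\tau],\lambda\}=\lambda$. This is (8) for $d=1$.

Now assume (8) for some $d<D$. Since $u_i$ is nondecreasing during a pass, it suffices to treat $\operatorname{dist}(h,i)=d+1$. By (O2) and the claim, $i$ has $f+1$ helpful in-neighbors within distance $d$ of $h$. Each satisfies $\max\{u_l[\tau+1+d],z_l[\tau]\}\ge\lambda$. Rule (3) then gives (8) for $d+1$.

All normal nodes are within distance $D$ of $h$, and $\tau+1+D\le2\tau$. This proves (4). Since $Y$ is monotone and bounded, both sides of (4) tend to the same limit as $\tau\to\infty$.

*(b)* By Lemma 1(iii), both sides of (4) equal $\mu$ when $\tau\ge2D$. The first such power of two is smaller than $4D$. ∎

## Appendix C. Proof of Lemma 2

Any consecutive part of a chain that begins and ends with a fault set is a chain. Consider the chains of length at most $L$ whose fault sets have at least $p-q$ common nodes. Let $T_q$ be the largest value of $r+1$ among them, or $0$ if there are none. Then $T_{-1}=0$.

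Take such a chain and an anchor $j$. By (C2), $j\notin F_m$ holds for exactly one index or for exactly two consecutive indices. The parts before and after these indices are chains or are empty. In each part, $j$ is an additional common node of the fault sets.

Hence $T_q\le2T_{q-1}+2$, which gives $T_p\le2^{p+2}-2<L$. Thus no chain has length exactly $L$, and consequently none is longer. ∎

## Appendix D. Proof of Lemma 3

Let the walk be $E_0,\dots,E_\ell$, with fault sets $F_0,\dots,F_\ell$. Let $Z_s(a,b)$ be the set of nodes whose broadcasts in $E_a$ and $E_b$ agree at all times up to $s$.

As $s$ grows, each of these sets can only shrink, and it does so at most $n$ times. There are fewer than $(L+2)^2$ pairs $a<b$. Hence some $s\in\{k-c,\dots,k-1\}$ satisfies
$$Z_s(a,b)=Z_{s+1}(a,b)\qquad\text{for all }a,b.\tag{9}$$

Call two indices $a,b$ adjacent if $Z_s(a,b)\not\subset F_a\cup F_b$. Consecutive indices are adjacent. Take a shortest path from $0$ to $\ell$, and renumber its scenarios as $E_0,\dots,E_r$. They form an $s$-walk, and hence a $(k-c)$-walk. Put
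$$U_m=Z_s(m-1,m)\setminus(F_{m-1}\cup F_m)\neq\emptyset .$$

By (9), a node of $U_m$ has the same information set at time $s+1$ in $E_{m-1}$ and $E_m$. By (5), this set records all broadcasts of its in-neighbors up to time $s$. Thus $\overline U_m\subset Z_s(m-1,m)$, which gives (C1).

For $b\ge a+2$, it follows that $\overline U_{a+1}\cap\dots\cap\overline U_b\subset Z_s(a,b)$. The indices $a$ and $b$ are not adjacent, because the path is shortest. This gives (C2).

We have obtained a chain, so $r<L$ by Lemma 2. Its anchor has the same broadcast at time $0$ in all of $E_0,\dots,E_r$, and it is normal in one of them. That broadcast is therefore a number in $I$, and it belongs to $\mathcal S(E)\cap\mathcal S(E')$. ∎

## Appendix E. Proof of Lemma 4

We use the blocks from the proof of Theorem 2. Let $P_m$ be the set of nodes in $F_m$ whose block containing $m$ has a normal index smaller than $m$. Then $P_0=\emptyset$ and $|P_r|\le f$.

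By (C2), $P_{m-1}\cap\overline U_m\subset P_m$. In particular, $|P_m|\ge|P_{m-1}|$ when $\overline U_m=\mathcal V$.

By (C1), $\partial U_m\setminus F_{m-1}\subset P_m$. The two inclusions give $\partial U_m\subset P_m\cup(F_{m-1}\setminus P_{m-1})$, so
$$|\partial U_m|-f\le|P_m|-|P_{m-1}| .$$
Summing this over the indices with $\overline U_m\ne\mathcal V$ gives a total of at most $|P_r|\le f$. ∎

## Appendix F. Proof of Proposition 2

Let $\delta=t-f\ge1$. A nonempty set $U$ has $\overline U\ne\mathcal V$ exactly when it is a proper subset of one side. In that case, $\partial U$ is the other side.

*Sufficiency:* Suppose that a chain has no anchor, and fix a side $X$. If no $U_m$ is a proper subset of $X$, then $X$ lies in every $\overline U_m$, and any node of $X\setminus F_0$ is an anchor. If exactly one index $m$ has this property, then any node of $U_m$ is an anchor. Hence each side accounts for at least two indices. Lemma 4 gives $4\delta\le f$, that is, $t\le5f/4$. Thus every chain has an anchor when $t>5f/4$.

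*Necessity:* Let $4\delta\le f$. Label the sides $\alpha_1,\dots,\alpha_t$ and $\beta_1,\dots,\beta_t$. Write $\alpha(a,b]=\{\alpha_q:a<q\le b\}$, and likewise for $\beta$. Take
$$U_1=\{\alpha_2\},\quad U_2=\{\alpha_1\},\quad U_3=\{\beta_t\},\quad U_4=\{\beta_{t-1}\},$$
and
$$\begin{aligned}
F_0&=\beta(\delta,t], & F_1&=\beta(0,\delta]\cup\beta(2\delta,t], & F_2&=\beta(0,2\delta]\cup\alpha(3\delta,t],\\
F_3&=\alpha(0,3\delta]\cup\alpha(4\delta,t], & F_4&=\alpha(0,4\delta].
\end{aligned}$$
Each fault set has at most $f$ nodes, and (C1) holds.

Each $\beta_q$ has exactly one normal index in $\{0,1,2\}$. This set is a block of $\beta_q$, except that $\beta_t$ has the block $\{0,1,2,3\}$, with normal indices $2$ and $3$. Each $\alpha_q$ has exactly one normal index in $\{2,3,4\}$. This set is a block of $\alpha_q$, except that $\alpha_1$ has the block $\{1,2,3,4\}$, with normal indices $1$ and $2$. All other blocks have at most two elements, so (C2) holds.

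No node lies in all four sets $\overline U_m$. The chain has no anchor, and Theorem 2(b) rules out resilient consensus. ∎

## References

Charron-Bost, B. and Moran, S. (2021). MinMax algorithms for stabilizing consensus. *Distributed Computing*, 34. arXiv:1906.09073.

Considine, J., Fitzi, M., Franklin, M., Levin, L. A., Maurer, U. and Metcalf, D. (2005). Byzantine agreement given partial broadcast. *Journal of Cryptology*, 18(3).

Dolev, D. (1982). The Byzantine generals strike again. *Journal of Algorithms*, 3(1).

Dwork, C. and Moses, Y. (1990). Knowledge and common knowledge in a Byzantine environment: Crash failures. *Information and Computation*, 88(2).

Fischer, M. J., Lynch, N. A. and Merritt, M. (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1(1).

Khan, M. S., Naqvi, S. S. and Vaidya, N. H. (2019). Exact Byzantine consensus on undirected graphs under local broadcast model. *Proc. PODC*. arXiv:1903.11677.

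Khan, M. S., Tseng, L. and Vaidya, N. H. (2019). Exact Byzantine consensus on arbitrary directed graphs under local broadcast model. *Proc. OPODIS*. arXiv:1911.07298.

Koo, C.-Y. (2004). Broadcast in radio networks tolerating Byzantine adversarial behavior. *Proc. PODC*.

LeBlanc, H. J., Zhang, H., Koutsoukos, X. and Sundaram, S. (2013). Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31(4).

Pelc, A. and Peleg, D. (2005). Broadcasting with locally bounded Byzantine faults. *Information Processing Letters*, 93(3).

Raykov, P. (2015). Broadcast from minicast secure against general adversaries. *Proc. ICALP*. Cryptology ePrint Archive 2015/352.

Vaidya, N. H. and Tseng, L. (2026). Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309.

Yuan, L. and Ishii, H. (2021). Secure consensus with distributed detection via two-hop communication. *Automatica*, 131. arXiv:2101.05087.

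Yuan, L. and Ishii, H. (2022). Resilient consensus with multi-hop communication. arXiv:2201.03214.

Yuan, L. and Ishii, H. (2024). Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752.
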